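# Self-propulsion in event-based rigid formation control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a rigid formation under the distributed event-based controller of Sun, Liu, Huang, Yu and Anderson comes to rest. That controller excludes Zeno behavior by adding a positive signal $r_i(t)^2$ to each agent's threshold. We show that, near the target shape, these signals can propel the formation although all measurements are exact. For every minimally and infinitesimally rigid target, and power-law offsets $r_i$ with a unique smallest decay exponent $a>0$, the target position is Lyapunov stable if and only if $a>1$. The main result concerns a class of targets that includes every triangle and the regular single and double tetrahedra. It assumes that the relative thresholds are small, that the thresholds of one suitably placed agent dominate all others, and that its offset $r$ is small and decreases slowly to zero. Then, from an open set of initial positions, the shape converges while the formation moves at a speed nearly proportional to $r(t)$, and it comes to rest if and only if $\int_0^\infty r<\infty$.

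## I. Introduction

Distance-based formation control prescribes the shape of a group of agents and leaves its position and orientation free. Under the continuous gradient law, the distance errors decay exponentially near an infinitesimally rigid target, and so the agents stop [2]. This property is fragile. If neighbors disagree about a distance, the formation typically circles in the plane [3] or follows a helix in space [4]. An asymmetric quantizer can also cause motion [5]. A recent theory covering several formation controllers traces such motions to sensors that disagree with each other [6].

Event-based control raises the same issue without any disagreement. Schemes in which neighbors share their sampled states preserve the centroid [7]–[9]. Communication can be avoided if each agent instead samples its own combination of relative measurements [10], but Zeno behavior then occurs when that combination crosses zero [11]. A remedy is to add a positive $\mathcal L^p$ signal to the threshold [12].

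Sun, Liu, Huang, Yu and Anderson [1] develop this design for rigid formations. They observe that the centroid need not be fixed [1, Lemma 9], and prove exponential convergence for exponentially decaying signals [1, Theorem 5]. They also note that local convergence persists for general $\mathcal L^p$ signals [1, Remark 5]. We know of no work that asks whether the *positions* still converge in that case.

We show that they need not. Write the added signal of agent $i$ as $r_i^2$, and call $r_i$ its *offset*. All our results are local in the shape.

- For every target, integrable offsets that tend to zero bring the formation to rest (Theorem 1). This is the easy direction.
- For every target and all relative thresholds, an agent with a dominant, slowly decreasing offset tows the others (Theorem 2). For power laws with a unique slowest offset, this gives an exact stability criterion (Corollary 1). Suitably chosen non-monotone offsets make the formation unbounded (Proposition 1).
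- Under an explicit geometric condition, with small thresholds dominated by those of one agent, towing sustains itself for *every* sufficiently small and slowly decreasing offset $r\to0$. On an open set of initial positions, the formation stops exactly when $r$ is integrable (Theorem 3).

The critical class for the added signal is therefore $\mathcal L^{1/2}$, and no $\mathcal L^p$ condition with $p>1/2$ guarantees rest.

The mechanism differs from that of [3]–[6], where a fixed bias selects the motion. Here one agent holds an outdated velocity and the others follow it. When its shrinking threshold forces an update, it reverses briefly, updates again, and resumes almost the same velocity. We prove that this pair of events repeats forever.

Section II fixes the setting. Section III treats general targets, and Section IV proves the result on sustained motion. Examples and conclusions follow in Sections V and VI.

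## II. Preliminaries

### A. Notations

Norms are Euclidean, $\succ$ and $\succeq$ denote the usual order on symmetric matrices, and $H^\dagger$ is the pseudoinverse of $H$. We use the fact that $P_1\succ P_2\succ0$ implies $P_1^{-1}\prec P_2^{-1}$ [13]. A rotation acts on a stacked vector block by block. For cross products, the plane is regarded as a subspace of $\mathbb R^3$. The positive constants $c,C$ may change between occurrences.

### B. Basic concepts on rigidity theory

Let $d\in\{2,3\}$ and $n\ge d+1$. A *target* is a minimally and infinitesimally rigid framework $(\mathcal G,p^*)$ of $n$ agents in $\mathbb R^d$, with centroid at the origin. For each edge put $e_{ij}=\|p_i-p_j\|^2-\|p_i^*-p_j^*\|^2$, and define
$$V=\tfrac14\|e\|^2,\qquad f=-\nabla V,\qquad f_i=\sum_{j\in\mathcal N_i}(p_j-p_i)e_{ij},$$
where $\mathcal N_i$ is the set of neighbors of agent $i$. Note that $\sum_if_i=0$.

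The Hessian $H=\nabla^2V(p^*)$ equals $2R^TR$, where $R$ is the rigidity matrix at $p^*$. Its kernel consists of the infinitesimal rigid motions, and $\Pi$ denotes the orthogonal projection onto that kernel. The target affinely spans $\mathbb R^d$, so no nonzero rigid motion moves only one agent. Hence each diagonal block of $H$ is positive definite.

Let $\mathcal M$ be the orbit of $p^*$ under rotations and translations, and let $\mathcal U$ be a thin invariant tubular neighborhood of $\mathcal M$. For $p\in\mathcal U$, the nearest point of $\mathcal M$ is a translate of $Qp^*$, where $Q=Q(p)\in SO(d)$ is smooth. On $\mathcal U$, the quantities $\operatorname{dist}(p,\mathcal M)$, $\sqrt V$ and $\|f\|$ are comparable. Taylor expansion at the nearest point gives
$$
\begin{gathered}
Q^T\nabla^2V(p)\,Q=H+O(\|f\|),\qquad \Pi Q^Tf=O(\|f\|^2),\\
Q^T\dot Q=\Omega(Q^T\dot p)+O(\|f\|\|\dot p\|),
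\end{gathered}\tag{1}
$$
where the skew matrix $\Omega(x)$ is the rotational part of the rigid motion $\Pi x$.

### C. Problem statement

The distributed controller of [1] is
$$\dot p_i(t)=u_i(t)=f_i(p(t_h^i)),\qquad t\in[t_h^i,t_{h+1}^i).\tag{2}$$
Here $t_0^i=0$, and $t^i_{h+1}$ is the first time after $t_h^i$ at which
$$\|u_i-f_i\|^2-\varrho_i\|f_i\|^2=r_i(t)^2.\tag{3}$$
The *relative thresholds* $\varrho_i$ lie in $(0,1)$, and the offsets $r_i$ are positive and continuous. At all times,
$$\|u_i-f_i\|\le\sqrt{\varrho_i}\,\|f_i\|+r_i.\tag{4}$$
We write $f(t)=f(p(t))$ and $\bar r=\max_ir_i$. We call $p^*$ *stable* if $\sup_{t\ge0}\|p(t)-p^*\|\to0$ as $p(0)\to p^*$.

**Problem.** For which offsets is $p^*$ stable, and for which does $p(t)$ converge?

Positivity of the offsets has a simple consequence. Given $T$, no event occurs in $(0,T]$ if $p(0)$ is close enough to $p^*$. In that case
$$p(t)=p(0)+tf(0)\quad(0\le t\le T),\qquad \|f(T)\|\le C_T\|f(0)\|.\tag{5}$$

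## III. Motion of the formation: general case

In this section the target and the relative thresholds are arbitrary.

### A. Integrable offsets

**Lemma 1.** There are $\epsilon_0,c,C>0$, depending only on the target and on a bound $\sigma<1$ for the numbers $\sqrt{\varrho_i}$, with the following property. Suppose $p(t_0)\in\mathcal U$, $\|f(t_0)\|\le\epsilon_0$, and $\bar r\le\epsilon_0$ on $[t_0,\infty)$. Then the solution stays in $\mathcal U$, has no Zeno behavior, and satisfies
$$\|f(t)\|\le Ce^{-c(t-t_0)}\|f(t_0)\|+C\int_{t_0}^te^{-c(t-t')}w(t')\,dt'\tag{6}$$
for each of the choices

(a) $w=\bar r$;

(b) $w=\|u_i\|+\max_{j\ne i}r_j$, where $i$ is any fixed agent.

*Proof.* We have $\dot V=-\sum_jf_j^Tu_j$. For (a), apply (4) to all agents. For (b), apply it only to $j\ne i$, and note that $\sum_jf_j=0$ implies $\|f\|^2\le n\sum_{j\ne i}\|f_j\|^2$. In both cases
$$\dot V\le-\tfrac{1-\sigma}{n}\|f\|^2+\sqrt n\,\|f\|w.$$
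Comparison for $\sqrt V$ yields (6) while $p\in\mathcal U$. For small $\epsilon_0$, case (a) prevents exit from $\mathcal U$.

Between two of its events, $f_i$ must change by at least $r_i$. Since $\dot f$ is bounded and $r_i$ has a positive minimum on bounded intervals, events cannot accumulate. ∎

The convergence of the shape in the next theorem follows the analysis of [1], and the finite-length argument is standard.

**Theorem 1.** Suppose $\bar r\to0$. Every solution starting close enough to $p^*$ is Zeno-free and satisfies $e\to0$. If also $\int_0^\infty\bar r<\infty$, then these solutions converge and $p^*$ is stable.

*Proof.* Choose $T$ with $\bar r\le\epsilon_0$ on $[T,\infty)$. By (5), Lemma 1 applies from time $T$, and (6) gives $f\to0$. Integrating (4) and (6), we obtain
$$\int_T^\infty\|\dot p\|\le C\|f(T)\|+C\int_T^\infty\bar r.\tag{7}$$
This proves convergence. For stability, first take $T$ large and then take $p(0)$ close to $p^*$, using (5). ∎

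### B. Towing by a single agent

**Definition 1.** Let $0<\eta<1$. The offsets are *$\eta$-graded* on $[T,\infty)$ if $r:=r_1$ is continuously differentiable there and
$$r\le\eta,\qquad-\eta r\le\dot r\le0,\qquad r_j\le\eta r\quad(j\ge2).$$

For $\eta\le c/2$, with $c$ as in (6), graded offsets satisfy
$$\int_T^te^{-c(t-t')}r(t')\,dt'\le 2r(t)/c.\tag{8}$$

**Theorem 2.** For every target and all relative thresholds there is $\eta>0$ with the following property. If the offsets are $\eta$-graded on some $[T,\infty)$, there is $K$ such that every solution starting close enough to $p^*$ satisfies
$$p_1(t)=p_1(0)+tf_1(0)\quad\text{whenever }t\ge T\text{ and }r(t)\ge K\|f(0)\|.\tag{9}$$
Consequently:

1. If $\inf r>0$, every solution starting close enough to $p^*$ with $f_1(0)\ne0$ tends to infinity.
2. If $\limsup_{t\to\infty}tr(t)>0$, then $p^*$ is not stable.
3. If $\limsup_{t\to\infty}tr(t)=\infty$, there are solutions that start arbitrarily close to $p^*$ and travel arbitrarily far.

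*Proof.* By (5), no event occurs in $(0,T]$. From $T$ until the first update of agent 1, case (b) of Lemma 1 together with (5) and (8) gives
$$\|u_1-f_1(t)\|\le C_T'\|f(0)\|+C\eta r(t).$$
Choose $\eta$ so that $C\eta\le1/3$, and put $K=3C_T'$. While $r(t)\ge K\|f(0)\|$, the right side is at most $2r(t)/3$, so (3) cannot hold for agent 1. This proves (9) and claim 1.

Now obtain $p(0)$ from $p^*$ by displacing only agent 1. The first diagonal block of $H$ is positive definite, so $\|f_1(0)\|\ge c\|f(0)\|>0$. If $\inf r>0$, claims 2 and 3 follow from claim 1. Otherwise, for each large $t$, choose the displacement so that $K\|f(0)\|=r(t)$. By (9), agent 1 then travels at least $c\,tr(t)/K$. ∎

**Corollary 1.** Let $r_i=b_i(1+t)^{-a_i}$, where $b_i>0$ and $0<a_1<a_j$ for $j\ge2$. For every target and all relative thresholds, the shape converges locally, and $p^*$ is stable if and only if $a_1>1$.

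*Proof.* For every $\eta$, these offsets are eventually $\eta$-graded. Apply Theorems 1 and 2. ∎

When $r\to0$, Theorem 2 describes a single excursion. Excursions can be chained if the offsets may depend on the initial position.

**Proposition 1.** Let $\rho$ be positive, continuous and nonincreasing, with $\rho\to0$ and $t\rho(t)\to\infty$. For each $p(0)\notin\mathcal M$ close enough to $\mathcal M$, there are offsets $r_i\le\rho$ for which $e\to0$ and $p$ is unbounded.

*Proof.* We may assume $\rho\le\epsilon_0$, so that $e\to0$ by Lemma 1. We construct the offsets in stages, each starting at a time $t'$ with $0<\|f(t')\|\le\epsilon_0$.

Fix a large $L$. Lower all offsets to a constant $\epsilon$, so quickly that $\|f\|$ changes by at most a factor of two, and wait until $t_0=t'+L$. Since $\|\dot f\|\le C(\|f\|+\epsilon)$, the number $b=\|f(t_0)\|$ has a positive lower bound independent of small $\epsilon$. We can therefore make $\epsilon/b$ as small as desired, and then (6) gives $b\le Ce^{-cL}$.

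By (4), the agent $i$ with the largest $\|f_i(t_0)\|$ holds an input with $cb\le\|u_i\|\le3b$. Raise $r_i$ to $\rho$ before its next event, and keep the other offsets at $\epsilon$. Case (b) of Lemma 1 gives $\|u_i-f_i\|\le C_1b$, with $C_1\ge1$. Hence agent $i$ does not update before the first time $t_1$ at which $\rho(t_1)=2C_1b$. It moves along a straight line through a distance of at least
$$cb(t_1-t_0)=c\Big(\frac{t_1\rho(t_1)}{2C_1}-bt_0\Big),$$
which tends to infinity with $L$.

During this motion $f$ cannot vanish on an interval. Indeed, on such an interval $\|u_j\|\le\epsilon$ for $j\ne i$, so $\dot f_i\ne0$ because the diagonal blocks of $H$ are positive definite. The next stage can thus start in $[t_1-1,t_1]$. Choose $L$ in successive stages so that the distances tend to infinity. ∎

## IV. Motion of the formation: sustained towing

We now show that persistent motion needs no specially constructed signal. Put $q=p_1^*$. Let $J$ be the moment of inertia of the target, with unit masses, about an axis through the origin perpendicular to $q$. For $d=2$ this axis is normal to the plane, so $J=\sum_j\|p_j^*\|^2$.

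**Assumption 1.** One of the following holds.

- **(G1)** $d=2$ and $\|q\|^2\ge(1-2/n)J$.
- **(G2)** $\|q\|^2\ge(1/2-1/n)J$, and the framework has a symmetry fixing agent 1. This symmetry is the reflection in the line $\mathbb Rq$ if $d=2$, and a rotation of order at least three about that line if $d=3$.

Under (G2), $J$ does not depend on the choice of axis. Assumption 1 is in force throughout this section, and we write $\varrho=\varrho_1$.

### A. A linear model

Let $E:\mathbb R^d\to\mathbb R^{dn}$ be the inclusion of the first block, and put $N=I-EE^T$. We first study the system
$$\dot F=-H(Ev+NF),\qquad F\in\operatorname{Im}H.\tag{10}$$
The vector $v$ is held constant, and is reset to $F_1=E^TF$ when
$$\Phi:=\|v-F_1\|^2-\varrho\|F_1\|^2$$
reaches $1$. This is the linearized formation, in units of $r$, with agents $2,\dots,n$ updating continuously.

The next lemma says that (10) is a relaxation system in the sense of Willems [14]. Its steady rigid motion is found by projecting onto $\ker H$, as for mismatches in [6].

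**Lemma 2.** The restriction $A$ of $HN$ to $\operatorname{Im}H$ is diagonalizable with positive eigenvalues. Define
$$G(t)=\int_0^te^{-At'}HE\,dt',\qquad M(t)=E^TG(t),$$
and put $G_\infty=G(\infty)$, $D=M(\infty)$ and $S=I+D$. Then $M(t)$ is symmetric, $M'(t)\succ0$, and $M(\tau+t)-M(t)\preceq M(\tau)$ for $t,\tau\ge0$. Moreover,
$$S^{-1}=E^T\Pi E,\qquad E-NG_\infty=\Pi ES.\tag{11}$$

*Proof.* Give $\operatorname{Im}H$ the inner product $x^TH^\dagger y$. Then $x^TH^\dagger Ay=x^TNy$. This form is symmetric, and it is positive definite because the blocks of a vector in $\operatorname{Im}H$ sum to zero.

Let $\phi_k$ be an orthonormal eigenbasis, with eigenvalues $\mu_k>0$. Then $H=\sum_k\phi_k\phi_k^T$, and so
$$M'(t)=\sum_ke^{-\mu_kt}(E^T\phi_k)(E^T\phi_k)^T.$$
This matrix is nonincreasing in $t$. It is positive definite because $M'(0)=E^THE\succ0$. The claims about $M$ follow.

Since $AG_\infty=HE$, the columns of $E-NG_\infty=ES-G_\infty$ lie in $\ker H$. Applying $\Pi$ gives the second identity in (11), and multiplying it by $E^T$ gives the first. ∎

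The rigid motion $\Pi Es$ has translational velocity $s/n$ and angular velocity $q\times s/J$. By (11), $S$ therefore acts as multiplication by $n$ on $\mathbb Rq$ and by $\nu$ on $q^\perp$, where
$$\frac1\nu=\frac1n+\frac{\|q\|^2}J.$$
Assumption 1 and $D\succ0$ give $1<\nu\le2$. Under (G1) we have the stronger bound $\nu\le n/(n-1)$.

The largest eigenvalue of $D$ is $n-1>1$. Hence there is a unique $\tau_*>0$ at which $M_*:=M(\tau_*)$ has largest eigenvalue $1$. Since $M_*\prec D$ and $\nu-1\le1$, this eigenvalue is simple and has no eigenvector in $q^\perp$. Let $s_*$ be its unit eigenvector with $s_*^Tq>0$, and put $v_*=S^{-1}s_*$.

Under (G2), $M(t)$ commutes with the symmetry, so $s_*=q/\|q\|$. In all cases $M_*$ acts on $s_*^\perp$ as a scalar $1-\beta$, with $0<\beta<1$. Finally, $S\succ I+M_*$ gives
$$\kappa:=\tfrac12\big(\|Dv_*\|^2-\|v_*\|^2\big)=\tfrac12-s_*^TS^{-1}s_*>0.\tag{12}$$

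### B. Triggering behavior analysis

For constant $v$, the equilibrium of (10) is $F=-G_\infty v$. There $F_1=-Dv$ and $\Phi=\Lambda(v)^2$, where $\Lambda$ is the norm given by
$$\Lambda(v)^2=\|Sv\|^2-\varrho\|Dv\|^2.$$

Start at this equilibrium with $\Lambda(v)=1$, and put $s=Sv$. A reset occurs at time $0$, and the held vector becomes $v-s$. Until the next reset, $F(t)=-G_\infty v+G(t)s$. If that reset occurs at time $\tau$, the state just after it is
$$F^+=-G_\infty v+G(\tau)s,\qquad v^+=v-s+M(\tau)s.\tag{13}$$
For $\varrho=0$ and $v=v_*$, this gives $v^+=v$. The next lemma computes the effect of a small positive $\varrho$.

**Lemma 3.** Fix $L,c_0>0$. For small $\varrho$, suppose that $\Lambda(v)=1$ and $\|v-v_*\|\le L\varrho$. Then the second reset occurs at a time $\tau=\tau_*+O(\varrho)$, at which $\Phi$ has positive derivative, and
$$v^+-v=-(I-M_*)Sv-\varrho g+O(\varrho^2).\tag{14}$$
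Here $g$ depends only on the target, and $s_*^Tg=\kappa$. If also $\Lambda(v^+)\le1-c_0\varrho$, then $\Phi\le1-c_0\varrho/2$ at all later times.

*Proof.* Between the two resets,
$$\Phi(t)=\|M(t)s\|^2-\varrho\|v-s+M(t)s\|^2.$$
For $(\varrho,s)=(0,s_*)$, this is less than $1$ on $[0,\tau_*)$. It equals $1$ at $\tau_*$, with derivative $2s_*^TM'(\tau_*)s_*>0$. The implicit function theorem gives the claim about $\tau$, and (13) becomes
$$v^+-v=-(I-M_*)s+(\tau-\tau_*)M'(\tau_*)s_*+O(\varrho^2).$$

The two reset conditions read
$$\|s\|^2-\varrho\|Dv\|^2=1=\|M(\tau)s\|^2-\varrho\|v^+\|^2.$$
Subtracting them and using $M(\tau)s-s=v^+-v$, we get $s_*^T(v^+-v)=-\varrho\kappa+O(\varrho^2)$. Since $s_*^T(I-M_*)=0$, this determines $\tau-\tau_*$ to first order and proves (14), with
$$g=\frac{\kappa\,M'(\tau_*)s_*}{s_*^TM'(\tau_*)s_*}.$$

Put $\mu=\min_k\mu_k$ and $B(t)=M(\tau_*+t)-M(t)$. While $v^+$ is held, superposition gives
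$$F_1(\tau+t)=-Dv^++B(t)s_*+O(\varrho e^{-\mu t}).$$
Lemma 2 shows that $0\prec B(t)\preceq M_*\preceq I$. Therefore
$$
\begin{aligned}
\Phi(\tau+t)&=\Lambda(v^+)^2-2s_*^TB(t)s_*+\|B(t)s_*\|^2+O(\varrho e^{-\mu t})\\
&\le1-c_0\varrho-s_*^TB(t)s_*+C\varrho e^{-\mu t}.
\end{aligned}
$$
For $t$ beyond a fixed time, the last term is at most $c_0\varrho/2$. Up to that time, $s_*^TB(t)s_*$ has a positive lower bound, which exceeds the last term for small $\varrho$. ∎

In the nonlinear system, two slow effects act between pairs of events. The offset shrinks, which increases $\|v\|$. The formation also swings into line behind agent 1, which decreases the angle $\psi(v)\in[0,\pi]$ between $v$ and $q$. We construct a set that accommodates both effects.

**Lemma 4.** There is $c_0>0$ such that, for every small $\varrho>0$, one can choose $\ell>0$, $\psi_+\in(0,\pi/2)$ and a connected component $\mathcal K$ of
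$$\{v:\ \Lambda(v)\le1,\ \|v\|\ge\ell,\ \psi(v)\le\psi_+\}$$
with the following properties. The set $\mathcal K$ lies within $O(\varrho)$ of $v_*$, the set $\mathcal A=\mathcal K\cap\{\Lambda=1\}$ is nonempty, and every $v\in\mathcal A$ satisfies
$$v^+\in\mathcal K,\quad\Lambda(v^+)\le1-c_0\varrho,\quad\|v^+\|>\ell,\quad\psi(v^+)<\psi_+.\tag{15}$$
If $s_*$ is parallel to $q$, then also $\|v^+\|\le(1-c_0\varrho)\|v\|$.

*Proof. Case 1: $s_*$ is parallel to $q$.* Here $v_*=s_*/n$. Split vectors into components along and perpendicular to $q$. Up to $O(\varrho^2)$, (14) reads
$$v_\parallel^+=v_\parallel-\kappa\varrho,\qquad v_\perp^+=(1-\beta\nu)v_\perp-\varrho g_\perp.$$
Since $|1-\beta\nu|<1$, we can choose $L$ with $L(1-|1-\beta\nu|)>n\|g_\perp\|$. Put $\psi_+=L\varrho$ and $\ell=1/n-2\kappa\varrho$.

The resulting set is connected and lies within $O(\varrho)$ of $v_*$. In that range $\psi=n\|v_\perp\|+O(\varrho^2)$, so $\psi(v^+)<\psi_+$. Both $\|v\|$ and $\Lambda(v)$ are multiplied by $1-n\kappa\varrho+O(\varrho^2)$. Since $\|v\|\ge1/n$ on $\mathcal A$, the other claims follow.

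*Case 2: $s_*$ makes an angle $\alpha\in(0,\pi/2)$ with $q$.* Then (G1) holds. Let $s_\perp$ be the unit vector orthogonal to $s_*$ with $s_\perp^Tq>0$. In the basis $(s_*,s_\perp)$,
$$S_{12}=(n-\nu)\sin\alpha\cos\alpha>0,\qquad S_{22}=n\sin^2\alpha+\nu\cos^2\alpha.$$
From $D\succ M_*$ we get $s_*^TD^{-1}s_*<1$, that is,
$$\frac{\cos^2\alpha}{n-1}+\frac{\sin^2\alpha}{\nu-1}<1.$$
It follows that
$$\tan^2\alpha<\frac{(n-2)(\nu-1)}{(n-1)(2-\nu)}\le\frac\nu n.\tag{16}$$
The last step holds because $z/(1-z^2)$ increases on $(0,1)$ and $\nu-1\le1/(n-1)$. Define
$$\theta=\frac{n\nu}{n+\nu},\qquad\gamma=S_{22}-\theta=\frac{\nu^2\cos^2\alpha+n^2\sin^2\alpha}{n+\nu}.$$
Inequality (16) gives $S_{22}<2\theta$, and (G1) gives $\theta\le1$. Thus
$$0<\gamma<\theta\le1,\qquad S_{22}<2.\tag{17}$$

Write $g=g_0v_*+g_1s_\perp$. By (12), $g_0=\kappa/(s_*^Tv_*)>0$. Within $O(\varrho)$ of $v_*$, use the coordinates
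$$x=\frac{\Lambda(v)-1}\varrho,\qquad y=\frac{s_\perp^TSv}{\varrho\,s_*^TSv}+\frac{g_1}\beta,$$
and put $\zeta=y-\gamma x/S_{12}$. The coordinate $y$ is a decreasing function of $\psi$ alone. The first row of $S^{-2}$ is $(n+\nu)(n\nu)^{-2}(\gamma,-S_{12})$. Expanding $\|v\|^2=(Sv)^TS^{-2}(Sv)$ therefore gives
$$\|v\|^2=\|v_*\|^2+\varrho(c_1-c_2\zeta)+O(\varrho^2),\tag{18}$$
with constants $c_1\in\mathbb R$ and $c_2>0$.

In these coordinates, (14) is $v^+-v=-\varrho(\beta ys_\perp+g_0v_*)+O(\varrho^2)$. Put $Y=g_0/(\beta S_{12})$. Starting from $x=0$, we obtain, up to $O(\varrho)$,
$$x^+=-\beta S_{12}(y+Y),\qquad y^+=(1-\beta S_{22})y,\qquad\zeta^+=(1-\beta\theta)y+\beta\gamma Y.$$
By (17) we can fix $Y'$ with $\gamma Y/\theta<Y'<Y$. For $|y|\le Y'$, these three expressions satisfy
$$x^+<0,\qquad y^+>-Y',\qquad\zeta^+<Y',$$
with margins independent of $\varrho$.

Let $\psi_+$ be the angle at which $y=-Y'$, and let $\ell^2=\|v_*\|^2+\varrho(c_1-c_2Y')$. The ratio $\Lambda(v)/\|v\|$ decreases in $\psi\in[0,\pi/2]$, with derivative bounded away from zero near $\psi(v_*)$. So the set in the statement has two components, mirror images in $\mathbb Rq$, and one of them lies within $O(\varrho)$ of $v_*$. Call it $\mathcal K$. By (18), it is the triangle $\{x\le0,\ y\ge-Y',\ \zeta\le Y'\}$ up to $O(\varrho)$. The margins above now give (15). ∎

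### C. The nonlinear formation system

Let $\xi_*=\Pi Es_*$. This is the rigid motion with translational velocity $s_*/n$ and angular velocity $q\times s_*/J$.

**Theorem 3.** Suppose the target satisfies Assumption 1. There are $\varrho_0,C>0$ such that, for each $\varrho\in(0,\varrho_0)$, the following holds for all sufficiently small $\eta$.

Let $\varrho_1=\varrho$ and $\varrho_j\le\eta^2$ for $j\ge2$. Let the offsets be $\eta$-graded on $[0,\infty)$, with $r\to0$. Then there is a nonempty open set of initial positions, within $Cr(0)$ of $p^*$, whose solutions have these properties.

1. They are Zeno-free, and $\|e(t)\|\le Cr(t)$.
2. For all $0\le t\le t'$,
$$\int_t^{t'}\|\dot p-rQ\xi_*\|\le C\varrho\int_t^{t'}r+Cr(t).\tag{19}$$
3. If $\int_0^\infty r<\infty$, then $p(t)$ converges. If $\int_0^\infty r=\infty$, then the centroid does not converge.
4. If (G2) holds and $\limsup_{t\to\infty}tr(t)=\infty$, then $p(t)$ is unbounded.

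*Proof.* Fix a small $\varrho$, and take $\mathcal K$ and $\mathcal A$ from Lemma 4. Below, $o(1)$ refers to $\eta\to0$. It is uniform in time and over all admissible offsets and thresholds $\varrho_j$. Constants in $O(\cdot)$ depend only on the target.

*Step 1: rescaled equations.* We consider initial positions with $\|f(0)\|=O(r(0))$. Lemma 1 and (8) give claim 1. Together with (4), they show that
$$F=Q^Tf/r,\qquad v=Q^Tu_1/r$$
are bounded. Agent 1 triggers exactly when $\Phi=1$.

Applying (4) to the other agents gives $Q^T\dot p/r=Ev+NF+O(\eta)$. By (1) and Definition 1, between events of agent 1 we have
$$\dot F=-H(Ev+NF)+O(\eta),\qquad\Pi F=O(\eta),\qquad\dot v=O(\eta),\tag{20}$$
and $\|v\|$ is nondecreasing.

Put $Z=F+G_\infty v$, and let $t_0$ be the latest event of agent 1. Since $e^{-At}$ decays exponentially, (20) and (11) yield
$$\|Z(t)\|\le Ce^{-\mu(t-t_0)}+C\eta,\qquad Q^T\dot p/r=\Pi ESv+O(\|Z\|+\eta).\tag{21}$$
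The angular velocity of $\Pi ESv$ is $\nu\,q\times v/J$. Since $u_1$ is constant between events, (1) and (21) give
$$\frac d{dt}\cos\psi(v)=r\Big(\frac{\nu\|q\|\|v\|}J\sin^2\psi(v)+O(\|Z\|+\eta)\Big).\tag{22}$$

*Step 2: the cycle repeats.* Let $\mathcal Z$ be the compact set of states $(F^+,v^+)$ obtained from (13) with $v\in\mathcal A$. Call an event time $t_0$ of agent 1 *good* if the state after the reset is at distance less than $\delta$ from $\mathcal Z$. We claim that, for small $\delta$ and then small $\eta$, the second event of agent 1 after a good time exists and is good.

On $[t_0,t_0+\eta^{-1/2}]$, compare $(F,v)$ with the solution of (10) from a nearby point of $\mathcal Z$. Until agent 1 triggers, (20) and the decay of $e^{-At}$ bound the difference by $O(\delta+\sqrt\eta)$. Lemmas 3 and 4 give $\Phi\le1-c_0\varrho/2$ along the comparison solution. They also place its held vector in a fixed compact subset of the interior of $\mathcal K$. So for small $\delta$ and $\eta$, agent 1 does not trigger on this interval, and $v$ stays in $\mathcal K$.

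From then until the next event of agent 1, we have $Z=O(\eta)$ and $\Phi=\Lambda(v)^2+O(\eta)$. The inequality $\|v\|\ge\ell$ persists by monotonicity. The inequality $\psi\le\psi_+$ persists because the right side of (22) is positive at $\psi=\psi_+$ for small $\eta$. Also $\Lambda(v)\le1+O(\eta)$. By continuity and compactness, $v$ stays within $o(1)$ of the component $\mathcal K$.

An event must occur, since otherwise $\|v\|=\|u_1\|/r\to\infty$. At that event $\Lambda(v)=1+O(\eta)$. Hence $v$ is within $o(1)$ of a point of $\mathcal A$, and $F=-G_\infty v+O(\eta)$.

After the reset, and until agent 1 triggers again, (20) keeps the solution within $o(1)$ of the corresponding solution of (10) on bounded time intervals. By Lemma 3, the latter first reaches $\Phi=1$ at time $\tau$, with positive derivative, uniformly over $\mathcal A$. So agent 1 triggers again after a time $\tau+o(1)$, and its new state is within $o(1)$ of $\mathcal Z$. This event is good for small $\eta$, which proves the claim.

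*Step 3: initial positions.* Choose $(F^+,v^+)\in\mathcal Z$, and put $p(0)=p^*-r(0)H^\dagger F^+$. Then $F(0)=F^++O(\eta)$. Agent 1 samples at time $0$ and $v^+=F_1^+$, so also $v(0)=v^++O(\eta)$. Thus time $0$ is good, and it remains good for all nearby initial positions.

*Step 4: the velocity estimate.* Take $\eta$ so small that $\sqrt\eta$ and all the $o(1)$ terms are at most $\varrho$. From a good time $t_0$ to the next event of agent 1, we have $v=v_*+O(\varrho)$. Hence (21) gives
$$\|\dot p-rQ\xi_*\|\le Cr\big(\varrho+e^{-\mu(t-t_0)}\big).$$
The rest of the cycle lasts at most $2\tau_*$, and there the left side is at most $Cr$.

Good times are at least $\eta^{-1/2}$ apart. So the left side is bounded by $r(C\varrho+\chi)$, where $\chi\ge0$ has integral at most $C$ on every window of length $\eta^{-1/2}$. Divide $[t,t']$ into such windows, the last possibly shorter. The first contributes at most $Cr(t)$ to $\int r\chi$. Since $r$ is nonincreasing, each later window contributes at most $C\sqrt\eta$ times the integral of $r$ over the preceding window. This proves (19).

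*Step 5: convergence.* If $r$ is integrable, (7) with $T=0$ shows that $p$ converges. Otherwise fix a small $b>0$, and for each $t$ choose $t'$ with $\int_t^{t'}r=b$. Since $\|\dot Q\|\le Cr$, estimate (19) shows that the centroid $\bar p$ satisfies
$$\|\bar p(t')-\bar p(t)\|\ge b\,(1/n-Cb-C\varrho)-Cr(t).$$
For small $b$ and $\varrho_0$, this is at least $b/(2n)$ for all large $t$. Hence $\bar p$ does not converge.

*Step 6: unboundedness.* Assume (G2). Let $T_0=0,T_1,\dots$ be the good times produced in Step 2, and let $w_m=\|u_1(T_m)\|$. The last claim of Lemma 4 and the monotonicity of $r$ give $w_{m+1}\le(1-c_0\varrho/2)w_m$ for small $\eta$.

Suppose that $p$ is bounded. Agent 1 moves in a straight line between events, so $T_{m+1}-T_m\le K_1/w_m+2\tau_*$ for some $K_1$. Summing the geometric series gives $T_{m+1}\le K_2/w_m$ for some $K_2$. On $[T_m,T_{m+1}]$ we also have $r\le r(T_m)\le w_m/\ell$. Thus $tr(t)\le K_2/\ell$ for all $t$, contrary to the hypothesis of claim 4. ∎

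**Remark 1.** The nominal motion $rQ\xi_*$ follows a straight line when $s_*$ is parallel to $q$, and a circle otherwise. It resembles the motion caused by mismatched distances [3], [4], but here the shape converges to the correct one. Estimate (19) allows a relative error $O(\varrho)$, so it does not assert convergence to a particular line or circle.

**Remark 2.** The proof needs both terms of the threshold (3). The offset lets agent 1 hold an outdated velocity. The relative term, through the inequality $\kappa>0$, provides the margin that puts the agent back inside its threshold after each pair of events.

## V. Examples

*Triangles.* Every non-collinear triangle satisfies (G1) if agent 1 is a vertex farthest from the centroid, since then $\|q\|^2\ge J/3$.

*Other formations in the plane.* Take any graph that is minimally rigid in the plane, and any of its vertices as agent 1. As that agent moves away from the others, $\|q\|^2/J\to1-1/n$. Infinitesimally rigid realizations are open and dense, so (G1) holds on a nonempty open set of targets.

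*Tetrahedra.* The regular tetrahedron has $\|q\|^2/J=3/8>1/4$, so (G2) holds. The double tetrahedron with equal edges is the target simulated in [1]. With unit edges and agent 1 at an apex, it has $\|q\|^2=2/3$ and $J=11/6$. Since $4/11>3/10$, it also satisfies (G2).

*Signals.* Let $r=\eta(1+\eta t)^{-a}$ and $r_j=\eta r$ for $j\ge2$. These offsets are $\eta$-graded for $0<a\le1$. Choose the relative thresholds and initial positions as in Theorem 3.

- For $a=1$, the added signals $r_i^2$ lie in $\mathcal L^p$ for every $p>1/2$, yet none of the formations above comes to rest.
- For $a=3/4$, the signals lie in $\mathcal L^p$ for every $p\ge1$. The double tetrahedron reaches its desired shape asymptotically while leaving every bounded region.

## VI. Conclusions

Under distributed event-based control, convergence of the shape does not imply that a rigid formation stops, even with exact measurements. Integrability of the vanishing offsets is locally sufficient for every target. Under the hypotheses of Theorem 3 it is also necessary. For general targets, we obtained the exact stability exponent for power-law offsets with a unique slowest member.

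Two cases remain open. All our constructions use an agent whose offset dominates the others, so they do not cover identical offsets. We have also not proved sustained motion under monotone vanishing offsets for targets outside Assumption 1, or for relative thresholds outside the range of Theorem 3.

## References

[1] Z. Sun, Q. Liu, N. Huang, C. Yu, and B. D. O. Anderson, "Cooperative event-based rigid formation control," arXiv:1901.03656, 2019.

[2] L. Krick, M. E. Broucke, and B. A. Francis, "Stabilisation of infinitesimally rigid formations of multi-robot networks," *International Journal of Control*, vol. 82, no. 3, pp. 423–439, 2009.

[3] S. Mou, M.-A. Belabbas, A. S. Morse, Z. Sun, and B. D. O. Anderson, "Undirected rigid formations are problematic," *IEEE Transactions on Automatic Control*, vol. 61, no. 10, pp. 2821–2836, 2016.

[4] Z. Sun, S. Mou, B. D. O. Anderson, and A. S. Morse, "Rigid motions of 3-D undirected formations with mismatch between desired distances," *IEEE Transactions on Automatic Control*, vol. 62, no. 8, pp. 4151–4158, 2017.

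[5] Z. Sun, H. García de Marina, B. D. O. Anderson, and M. Cao, "Quantization effects and convergence properties of rigid formation control systems with quantized distance measurements," arXiv:1808.04161, 2018.

[6] H. García de Marina, "A geometric theory of inconsistent measurements in distributed formation control," arXiv:2612.32482, 2026.

[7] D. V. Dimarogonas, E. Frazzoli, and K. H. Johansson, "Distributed event-triggered control for multi-agent systems," *IEEE Transactions on Automatic Control*, vol. 57, no. 5, pp. 1291–1297, 2012.

[8] G. S. Seyboth, D. V. Dimarogonas, and K. H. Johansson, "Event-based broadcasting for multi-agent average consensus," *Automatica*, vol. 49, no. 1, pp. 245–252, 2013.

[9] E. Psomiadis and P. Tsiotras, "Distributed event-triggered distance-based formation control for multi-agent systems," arXiv:2509.12390, 2025.

[10] Y. Fan, G. Feng, Y. Wang, and C. Song, "Distributed event-triggered control of multi-agent systems with combinational measurements," *Automatica*, vol. 49, no. 2, pp. 671–675, 2013.

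[11] Z. Sun, N. Huang, B. D. O. Anderson, and Z. Duan, "Comments on 'Distributed event-triggered control of multi-agent systems with combinational measurements'," *Automatica*, vol. 92, pp. 264–265, 2018.

[12] Z. Sun, N. Huang, B. D. O. Anderson, and Z. Duan, "Event-based multiagent consensus control: Zeno-free triggering via $\mathcal L^p$ signals," *IEEE Transactions on Cybernetics*, vol. 50, no. 1, 2020.

[13] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2012.

[14] J. C. Willems, "Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates," *Archive for Rational Mechanics and Analysis*, vol. 45, pp. 352–393, 1972.
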